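\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Varb}{V_{\mathrm{arb}}}
\newcommand{\Vcvx}{V_{\mathrm{cvx}}}
\newcommand{\Vfull}{V_{\mathrm{full}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Pointwise Corruption in\\ Unconstrained Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Cutkosky (2025) showed that $k$ corrupted gradients add only $\tilde O(\|u\|Gk)$ to the regret of unconstrained online convex optimization. Their $k$ is counted along the learner's trajectory. We determine what remains of this guarantee when it is counted at each fixed point, so that no $w\in\R^d$ has its gradient misreported in more than $k$ rounds. If the true and reported losses are linear, the two budgets coincide. In general the additive price is lost. For $d\ge3$ and $G=1$, the minimax regret against the unit ball is $\Theta(k^{1/3}T^{2/3})$ when the reports are arbitrary, and $\Theta(\sqrt{kT})$ when they are gradients of corrupted convex losses. If the learner sees the whole corrupted loss, the minimax regret is $\sqrt T+\min\{k\sqrt d,\sqrt{kT}\}$ up to a factor $O(\sqrt{\log T})$. Linearizing the losses therefore costs a polynomial factor, even in dimension three. All upper bounds extend to comparators of unknown norm at the cost of one logarithm.
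\end{abstract}

\section{Introduction}

We study online convex optimization (OCO) on $\R^d$ with a gradient oracle that is sometimes wrong. In each of $T$ rounds a learner plays $w_t\in\R^d$ and pays $\ell_t(w_t)$, where $\ell_t$ is convex and $G$-Lipschitz. It is judged by its regret against a comparator $u$:
\[
R_T(u):=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).
\]
With exact gradients, gradient descent has regret $O(GD\sqrt T)$ on a ball of radius $D$ \citep{zinkevich}. Parameter-free methods reach $\tilde O(\epsilon G+\|u\|G\sqrt T)$ for all $u$ at once \citep{ms12,op16}. \citet{zc25} proved that corruption has an \emph{additive} price: if at most $k$ of the received gradients are wrong, their algorithm guarantees
\begin{equation}\label{eq:zc}
R_T(u)\le\tilde O\big(\epsilon G+\|u\|G(\sqrt T+k)\big).
\end{equation}
They also showed that \eqref{eq:zc} is tight up to logarithms. We ask how far its hypothesis can be weakened.

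The number $k$ in \eqref{eq:zc} counts errors at the points that the algorithm happens to query. It is also an input to the algorithm, so it must be bounded before those points are known. Let $\mathrm{err}_t(w)\in\{0,1\}$ indicate that the oracle of round $t$ is wrong at $w$. Two budgets make no reference to a trajectory:
\[
\sum_{t}\sup_w \mathrm{err}_t(w)\qquad\text{and}\qquad\sup_w\sum_t \mathrm{err}_t(w).
\]
The first is always a valid $k$ for \eqref{eq:zc}. The second, which we call the \emph{pointwise} budget, can be far smaller. For example, take $\ell_t(w)=|\langle x_t,w\rangle-b_t|$ and perturb every label $b_t$ slightly. Each gradient is then wrong only on a thin slab. The first budget is $T$, while the second is the largest number of slabs through one point.

There are two reasons to hope that \eqref{eq:zc} holds with the pointwise budget. When the true and reported losses are linear, all these budgets agree. Moreover, a pointwise budget distorts the total loss of a fixed $u$, relative to the origin, by only $O(\|u\|Gk)$, which is the price in \eqref{eq:zc}. We show that the extension is nevertheless false, and that the correct rate depends on what the learner observes (Table~\ref{tab:rates}).

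\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
The learner observes & Minimax regret divided by $GD$ & Dimension\\
\midrule
an arbitrary reported gradient & $\Theta(k^{1/3}T^{2/3})$ & $d\ge3$\\
a gradient of a corrupted convex loss & $\Theta(\sqrt{kT})$ & $d\ge3$\\
 & $\Theta(\sqrt T+k)$ & $d=1$\\
the whole corrupted convex loss & $\tilde\Theta\big(\sqrt T+\min\{k\sqrt d,\sqrt{kT}\}\big)$ & all $d$\\
\bottomrule
\end{tabular}
\caption{Regret against $\|u\|\le D$ under a pointwise budget $1\le k\le T$. The last row is tight up to $O(\sqrt{\log T})$. The first two rates hold for $d=2$ up to the same factor.}
\label{tab:rates}
\end{table}

We know of no earlier work on pointwise gradient budgets in OCO. The closest results are \eqref{eq:zc} and the $O(GD(\sqrt T+k))$ bound of \citet{vanerven} for $k$ outlier rounds on a bounded domain. Accounting for corruption arm by arm appears in stochastic bandits \citep{lykouris}. Our problem is also related to learning with movement costs. A cost of $k$ per unit of movement leads to regret of order $\sqrt{kT}$ \citep{zcp22}, and a limit of $N$ switches leads to $T/\sqrt N$ \citep{chen20}. Our two gradient-based algorithms use the standard devices of that literature, namely small steps and mini-batching \citep{arora12}. For gradient feedback, the main novelty is in the lower bounds, since a pointwise budget allows the learner to revisit points for free.

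The factor $\sqrt d$ has a counterpart in convex body chasing. \citet{fl93} proved an $\Omega(\sqrt d)$ lower bound there using faces of a cube. \citet{bklls} nearly matched it for nested bodies using Gaussian-weighted centroids, and \citet{sellke} and \citet{argue} obtained $O(\sqrt{d\log T})$ in general. We borrow both the cube and the Gaussian weights. Those guarantees are competitive ratios, which do not yield regret bounds and can be incompatible with them \citep{andrew}. Our algorithm instead pays for its movement with negative regret. Gains over a baseline are used in a related way in the preprint \citet{few}, which attains near-optimal regret while using few distinct experts.

\paragraph{Contributions and Organization}
Section~\ref{sec:setup} defines the three feedback models. Section~\ref{sec:challenge} identifies the quantity that a learner has to control, and Section~\ref{sec:protocol} reduces the unconstrained problem to a known radius. Section~\ref{sec:grad} settles the two gradient models and shows that \eqref{eq:zc} fails for pointwise budgets once $d\ge2$. Section~\ref{sec:full} contains our main algorithm, which restores an additive price $\tilde O(k\sqrt d)$ when the whole corrupted loss is visible, and a lower bound showing that $\sqrt d$ is necessary. Complete proofs are in the appendices.

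\section{Notation and Problem Setup}\label{sec:setup}

\paragraph{Notation}
The norm $\|\cdot\|$ is Euclidean and $x_+=\max\{x,0\}$. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms. We identify a distribution with its density when it has one. We write $\TV$ for total variation distance and $\KL$ for relative entropy. The Wasserstein distance is $W(p,q)=\sup(\E_ph-\E_qh)$, where the supremum is over $1$-Lipschitz functions $h$.

\paragraph{Problem Setup}
Round $t$ has a convex $G$-Lipschitz loss $\ell_t:\R^d\to\R$ with subgradients $g_t(w)\in\partial\ell_t(w)$, and a reported field $\tilde g_t:\R^d\to\R^d$ with $\|\tilde g_t(w)\|\le G$. The learner knows $G$, $T$ and an integer $1\le k\le T$ such that
\begin{equation}\label{eq:budget}
\sup_{w\in\R^d}\ \sum_{t=1}^T\min\Big\{\frac{\|g_t(w)-\tilde g_t(w)\|}{G},\,1\Big\}\le k .
\end{equation}
\citet{zc25} bound the same sum with its $t$-th term evaluated at $w_t$. Like their condition, \eqref{eq:budget} covers both a count of wrong reports and a total deviation. It implies
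\begin{equation}\label{eq:dev}
\sum_{t=1}^T\|g_t(w)-\tilde g_t(w)\|\le2kG\qquad\text{for every }w.
\end{equation}
Every instance in our lower bounds satisfies the stronger counting condition: for each $w$, we have $g_t(w)\ne\tilde g_t(w)$ in at most $k$ rounds.

We consider three models, each easier for the learner than the one before.
\begin{itemize}
\item \textsc{arbitrary}: after playing $w_t$, the learner sees $\tilde g_t(w_t)$. The norm bound on $\tilde g_t$ is no restriction here, because reports can be clipped.
\item \textsc{convex}: in addition, $\tilde g_t(w)\in\partial\tilde\ell_t(w)$ for all $w$, for some convex $G$-Lipschitz $\tilde\ell_t$. This describes exact gradients computed from damaged data.
\item \textsc{full}: in addition, the learner sees the function $\tilde\ell_t$ after playing $w_t$.
\end{itemize}
Let $\Varb\ge\Vcvx\ge\Vfull$ be the minimax values of $\sup_{\|u\|\le D}R_T(u)$ over deterministic learners that know $D$ and may play anywhere in $\R^d$. We say that a model \emph{admits the rate} $\rho$ if two things hold. First, its minimax value is $O(GD\rho)$. Second, for every $\epsilon>0$, some deterministic learner guarantees
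\begin{equation}\label{eq:admit}
R_T(u)\le\epsilon G+O\Big(\|u\|G\rho\,\ln\Big(2+\frac{\rho\|u\|}{\epsilon}\Big)\Big)\qquad\text{for all }u\in\R^d .
\end{equation}
By scaling, we take $G=1$ in all lemmas, algorithms and proofs unless stated otherwise.

\section{Challenges with Pointwise Budgets}\label{sec:challenge}

In the \textsc{convex} and \textsc{full} models, define the corruption of the loss by
\[
c_t(w):=\big(\ell_t(w)-\ell_t(0)\big)-\big(\tilde\ell_t(w)-\tilde\ell_t(0)\big).
\]
In analogy with the decomposition of \citet{zc25},
\[
R_T(u)=\sum_t\big(\tilde\ell_t(w_t)-\tilde\ell_t(u)\big)+\underbrace{\sum_tc_t(w_t)}_{\textsc{error}}-\underbrace{\sum_tc_t(u)}_{\textsc{bias}} .
\]
The next lemma contains everything we use about the budget in these two models.

\begin{lemma}\label{lem:charge}
In the \textsc{convex} and \textsc{full} models:
\begin{enumerate}
\item[(a)] $\sum_t|c_t(x)-c_t(y)|\le2k\|x-y\|$ for all $x,y\in\R^d$.
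\item[(b)] Let $I_1,\dots,I_J$ be disjoint sets of rounds, let $a_1,\dots,a_J$ be distributions with finite first moments, and let $a_0$ be the point mass at $0$. Then
\[
\sum_{j=1}^J\sum_{t\in I_j}\E_{a_j}|c_t|\le2k\sum_{j=1}^JW(a_{j-1},a_j).
\]
\end{enumerate}
\end{lemma}

Part (a) gives $|\textsc{bias}|\le2k\|u\|$. Part (b), applied to point masses, bounds \textsc{error} by $2k$ times the length of any path that starts at the origin and visits all the iterates, in any order. On the line there is such a path of length at most $3\max_t|w_t|$. This recovers the term $O(k\max_t\|w_t\|)$ that \citet{zc25} cancel with a regularizer. In the plane, bounded iterates can require an arbitrarily long path. Each new region that the learner enters gives the adversary an unspent budget, and controlling $\max_t\|w_t\|$ does not prevent this.

\section{Removing the Radius through Restarts}\label{sec:protocol}

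All our algorithms have the same outer layer. In each round the learner observes a convex $1$-Lipschitz function $f_t$ with $f_t(0)=0$, and is charged a number $y_t$ that it does not observe. In the \textsc{convex} model we use $f_t=\langle\tilde g_t(w_t),\cdot\rangle$, and in the \textsc{full} model we use $f_t=\tilde\ell_t-\tilde\ell_t(0)$. In both we set $y_t=f_t(w_t)+c_t(w_t)$, so that convexity and Lemma~\ref{lem:charge}(a) give
\begin{equation}\label{eq:surrogate}
R_T(u)\le\sum_t\big(y_t-f_t(u)\big)+2k\|u\|.
\end{equation}

A \emph{base learner with coefficient} $B\ge1$ takes a radius $D$ as input. When started afresh and run on any interval $I$ of rounds, it must guarantee
\begin{equation}\label{eq:base}
\sum_{t\in I}y_t\le\min_{\|v\|\le D}\sum_{t\in I}f_t(v)+BD .
\end{equation}
Algorithm~\ref{alg:restart} doubles the radius only when a point on the boundary is best even after paying a penalty for its norm. That penalty covers the regret of the next stage. The idea is in the spirit of reward doubling \citep{ms12}.

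\begin{algorithm}[ht]
\caption{Restart Protocol}\label{alg:restart}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon>0$ and a base learner with coefficient $B$.
\FOR{stages $i=0,1,2,\dots$}
\STATE Start the base learner with radius $D_i=2^i\epsilon/(2B)$, and set $F=0$.
\REPEAT
\STATE Play one round with the base learner, and set $F\leftarrow F+f_t$.
\UNTIL{$F(v)+4B\|v\|$ has a minimizer over $\{\|v\|\le D_i\}$ with $\|v\|=D_i$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:restart}
For every $u\in\R^d$, Algorithm~\ref{alg:restart} guarantees
\[
\sum_t\big(y_t-f_t(u)\big)\le\epsilon+5B\|u\|\log_2\Big(1+\frac{20B\|u\|}{\epsilon}\Big).
\]
\end{lemma}

By \eqref{eq:surrogate}, \eqref{eq:base} and Lemma~\ref{lem:restart}, a base learner with coefficient $B$ in the \textsc{convex} or \textsc{full} model shows that the model admits the rate $B+k$.

\section{Robust Learning with Gradient Feedback}\label{sec:grad}

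\subsection{The Algorithms and Their Regret}

In the \textsc{convex} model, Lemma~\ref{lem:charge} suggests keeping the path short, so we run gradient descent with a step size reduced by a factor $\sqrt k$. In the \textsc{arbitrary} model, even nearby points have unrelated budgets. There we hold the iterate fixed over blocks of rounds, so that \eqref{eq:dev} applies within each block. Appendix~\ref{app:grad} gives the details.

\begin{theorem}\label{thm:gradub}
In every dimension, the \textsc{arbitrary} model admits the rate $k^{1/3}T^{2/3}$ and the \textsc{convex} model admits the rate $\sqrt{kT}$. For $d=1$, the \textsc{convex} model admits the rate $\sqrt T+k$.
\end{theorem}

\subsection{Lower Bounds}

The first two rates charge the learner for every move, including returns to places where the budget is already spent. They are nevertheless optimal.

The adversary draws a martingale whose last value is the comparator, and reports gradients that point away from its current position. A learner that does not track the martingale loses to the comparator on these reports. A learner that does track it keeps entering new territory, because a random walk in three dimensions visits linearly many sites. In the \textsc{convex} model the corruption must also be confined to a small ball while both losses remain convex. We achieve this with a convex valley that joins the query to the comparator and is invisible near the query.

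\begin{theorem}\label{thm:gradlb}
Let $L=1$ if $d\ge3$, and $L=\ln(eT)$ if $d=2$. Then
\[
\Varb=\Omega\Big(\frac{GD\,k^{1/3}T^{2/3}}{\sqrt L}\Big),\qquad
\Vcvx=\Omega\Big(GD\sqrt{\frac{kT}{L}}\Big).
\]
The first bound holds with linear true losses. The second holds even if the learner observes the germ of $\tilde\ell_t$ at $w_t$, and so its value and all its derivatives there. Both hold in expectation for randomized learners if the adversary sees $w_t$ before choosing round $t$.
\end{theorem}

Under \eqref{eq:zc}, about $\sqrt T$ corruptions leave the rate unchanged. With a pointwise budget and arbitrary reports, $k=1$ already forces regret of order $T^{2/3}$ when $d\ge3$. The theorem applies in particular to the algorithm of \citet{zc25}, under any choice of its parameters.

\section{Robust Learning with Full Feedback}\label{sec:full}

The valley in Theorem~\ref{thm:gradlb} points at the comparator, so a learner that saw all of $\tilde\ell_t$ could exploit it. We now show that full feedback helps on every instance.

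\subsection{Challenges with Full Feedback}

Any analysis that charges $k$ per unit of movement of $w_t$ leads to $\sqrt{kT}$, even on the line. We therefore need a way to move without paying.

\paragraph{Challenge 1: moving for free.}
Fix a distribution $a$, which we call the \emph{anchor}. Let $w_t$ be the mean of any density $q_t\le\kappa a$. The true loss is convex, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
y_t=\ell_t(w_t)-\ell_t(0)\le\E_{q_t}f_t+\kappa\,\E_a|c_t| .
\end{equation}
By Lemma~\ref{lem:charge}(b), we now pay only when the anchor changes, however much $w_t$ moves in between. Our anchors are snapshots of exponential weights started from $N(0,I/m)$. Convexity of the $f_t$ keeps them strongly log-concave, so a change of constant relative entropy has Wasserstein length $O(1/\sqrt m)$.

\paragraph{Challenge 2: paying for new anchors.}
Oscillating losses can force many changes of anchor, so each change has to pay for itself. We use two learning rates. The \emph{slow} weights have rate $\beta$ and supply the anchors. The \emph{fast} weights $q_t$ restart from each anchor, have a larger rate $\eta$, and are capped at $\kappa a$. Once the slow weights have moved a constant distance in total variation, the fast weights have beaten the slow potential by $\Omega(1/\beta)$. This covers the cost $O(k/\sqrt m)$ of the new anchor if $1/\beta$ is a large multiple of $k/\sqrt m$.

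For $m$ of order $d\ln T/D^2$, the slow potential is within about $mD^2/\beta$ of the comparator's loss. This is the source of the term $kD\sqrt{d\ln T}$.

Two things could go wrong if the slow weights moved their mass onto a set that is very rare under $a$. The capped weights could not follow, and the relative entropy could be large. The following reverse Pinsker inequality excludes both.

\begin{lemma}\label{lem:reverse}
Let $a$ be a log-concave probability density, and let $\phi>0$ be log-concave with $\E_a\phi=1$. If $\tau:=\TV(\phi a,a)$ lies in $(0,1/66]$, then
\[
\KL(\phi a\,\|\,a)\le8\tau\qquad\text{and}\qquad a\big(\phi\ge1+\tau/2\big)\ge\tau/28 .
\]
\end{lemma}

\subsection{The Algorithm and Its Regret}

Algorithm~\ref{alg:full} combines these ideas. Several of its parts are known from other settings: exponential weights with a Gaussian prior \citep{vdh18,agarwal23}, capped weights \citep{wk08}, and fast iterates restarted from slow ones \citep{lookahead}. We have not optimized the constants.

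\begin{algorithm}[ht]
\caption{Slow and Fast Weights}\label{alg:full}
\begin{algorithmic}[1]
\STATE \textbf{Input:} radius $D$.
\STATE Set $\kappa=2800$, \ $m=\dfrac{d\ln(eT)}{D^2}$, \ $\dfrac1\beta=\dfrac{400\kappa k}{\sqrt m}+\dfrac{\sqrt T}{mD}$, \ $\eta=4000\beta$.
\STATE Set $a=p_0=\gamma:=N(0,I/m)$ and $H=0$.
\FOR{$t=1,2,\dots$}
\STATE Let $q_t=a\cdot\min\{\kappa,e^{\theta-\eta H}\}$, where $\theta\in\R$ is chosen so that $\int q_t=1$.
\STATE Play the mean $w_t$ of $q_t$, and observe $f_t=\tilde\ell_t-\tilde\ell_t(0)$.
\STATE Set $H\leftarrow H+f_t$ and $p_t=a\,e^{-\beta H}/\E_ae^{-\beta H}$.
\STATE If $\TV(p_t,a)\ge1/100$, end the current epoch: set $a\leftarrow p_t$ and $H\leftarrow0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fullub}
Algorithm~\ref{alg:full} is a base learner with coefficient $O\big(\sqrt T+k\sqrt{d\ln(eT)}\big)$. Consequently, the \textsc{full} model admits the rate
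\[
\sqrt T+\min\big\{k\sqrt{d\ln(eT)},\ \sqrt{kT}\big\}.
\]
\end{theorem}

The term $\sqrt T$ carries no dimension factor, so a pointwise budget up to $\sqrt{T/(d\ln(eT))}$ leaves the uncorrupted rate unchanged. Take $d=3$, $k=\lfloor\sqrt T\rfloor$ and $G=D=1$. Then Theorem~\ref{thm:fullub} gives regret $O(\sqrt{T\ln T})$, while Theorem~\ref{thm:gradlb} gives $\Omega(T^{3/4})$ for gradient feedback on the same class of instances. The usual reduction from convex to linear losses thus loses a polynomial factor.

\subsection{Lower Bounds}

For the lower bound we reveal a vertex of a cube one coordinate at a time, as in \citet{fl93}, using maxima of simple functions in the style of \citet{ny83}. The true loss depends on each coordinate for $k$ rounds before the reported loss does. The constants are arranged so that the regions corrupted for different coordinates are disjoint.

\begin{theorem}\label{thm:fulllb}
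In every dimension,
\[
\Vfull=\Omega\Big(GD\big(\sqrt T+\min\{k\sqrt d,\sqrt{kT}\}\big)\Big).
\]
The bound also holds in expectation for randomized learners with integrable plays, against an oblivious adversary.
\end{theorem}

\section{Conclusion}

The additive guarantee of \citet{zc25} depends on counting corruption along the trajectory. Under a pointwise budget, it fails for gradient feedback in every dimension $d\ge2$. With full feedback it survives with $k$ replaced by $\min\{k\sqrt d,\sqrt{kT}\}$, which is optimal up to logarithms.

Some questions remain. We leave a factor $\sqrt{\log T}$ open in the \textsc{full} model, and in the gradient models for $d=2$. We have not determined the regret of randomized gradient learners against an oblivious adversary, except in the \textsc{convex} model with $d=1$ or $d\ge T/k$, where Theorem~\ref{thm:fulllb} is tight. Finally, Algorithm~\ref{alg:full} uses exact integrals against log-concave densities, and we have not analyzed an implementation by sampling.

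\appendix

\section{Bounds on the Corruption Terms}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
(a) Let $x_s=x+s(y-x)$. The function $s\mapsto\ell_t(x_s)$ is convex and has $\langle g_t(x_s),y-x\rangle$ as a subgradient. Hence $\ell_t(y)-\ell_t(x)=\int_0^1\langle g_t(x_s),y-x\rangle\,ds$, and likewise for $\tilde\ell_t$. By \eqref{eq:dev},
\[
\sum_t|c_t(y)-c_t(x)|\le\int_0^1\sum_t\big|\langle g_t(x_s)-\tilde g_t(x_s),y-x\rangle\big|\,ds\le2k\|y-x\|.
\]

(b) Let $C_j=\sum_{i\ge j}\sum_{t\in I_i}|c_t|$, so that $C_{J+1}=0$. Each $C_j$ vanishes at $0$, and is $2k$-Lipschitz by (a). The left side of the claim equals
\[
\sum_{j=1}^J\E_{a_j}(C_j-C_{j+1})=\sum_{j=1}^J\big(\E_{a_j}C_j-\E_{a_{j-1}}C_j\big)\le2k\sum_{j=1}^JW(a_{j-1},a_j).\qedhere
\]
\end{proof}

\section{Analysis of the Restart Protocol}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
Within a stage, write $\Psi=F+4B\|\cdot\|$. If the stopping test fails, then $\Psi$ attains its minimum over the ball at an interior point. By convexity that point is a global minimizer. The same is true before the first round of a stage, when the minimizer is $0$.

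Consider a completed stage $i$ with last round $t$, and let $F$ and $\Psi$ take their final values. The function $\Psi^-=\Psi-f_t$ has a global minimizer $v^-$ with $\|v^-\|\le D_i$. Let $v$ be the boundary minimizer that ends the stage. Since $|f_t(x)|\le\|x\|$,
\[
F(v)+4BD_i\le\Psi(v^-)\le\Psi^-(u)+D_i\le F(u)+(4B+1)\|u\|+D_i .
\]
By \eqref{eq:base} and $B\ge1$, this stage contributes at most $5B\|u\|-2BD_i$ to $\sum_t(y_t-f_t(u))$.

Let $n$ be the index of the final, uncompleted stage, which may be empty. Its function $\Psi$ has a global minimizer $v$ in the ball, and $F(v)\le\Psi(v)\le F(u)+4B\|u\|$. So this stage contributes at most $4B\|u\|+BD_n$. Using $\sum_{i<n}D_i=D_n-D_0$ and $2BD_0=\epsilon$, the total is at most
\[
\epsilon+5B\|u\|(n+1)-B2^nD_0 .
\]
This proves the claim for $u=0$. Otherwise put $x=5\|u\|/D_0$. The inequality $\log_2z\le z$ gives $n\le\log_2x+2^n/x$. The total is therefore at most $\epsilon+5B\|u\|\log_2(2x)$, and $2x=20B\|u\|/\epsilon$.
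\end{proof}

\section{Proof of Theorem~\ref{thm:gradub}}\label{app:grad}

We use projected gradient descent on the ball of radius $D$, started at $0$ with step size $\alpha$. On at most $n$ linear $1$-Lipschitz losses, its regret is at most $D^2/(2\alpha)+\alpha n/2$ \citep{zinkevich}. It moves by at most $\alpha$ per round.

\paragraph{The \textsc{convex} model.}
Apply Lemma~\ref{lem:charge}(b) to point masses at the iterates, in time order. This gives $\sum_t|c_t(w_t)|\le2k\alpha T$. With $\alpha=D/\sqrt{kT}$, condition \eqref{eq:base} holds with $B=3\sqrt{kT}$.

If $d=1$, list the iterates in increasing order instead. This gives $\sum_t|c_t(w_t)|\le6kD$. With $\alpha=D/\sqrt T$, condition \eqref{eq:base} holds with $B=\sqrt T+6k$. Both rates now follow from Section~\ref{sec:protocol}.

\paragraph{The \textsc{arbitrary} model.}
Let $\rho=k^{1/3}T^{2/3}$ and $b=\lceil k^{2/3}T^{1/3}\rceil\le T$. Split the rounds into $N=\lceil T/b\rceil\le2T/b$ blocks of length at most $b$. Play a single point $x_j$ throughout block $j$, and define
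\[
\bar g_j=\frac1b\sum_{t\in\text{block }j}g_t(x_j),\qquad\hat g_j=\frac1b\sum_{t\in\text{block }j}\tilde g_t(x_j).
\]
By \eqref{eq:dev}, $\|\bar g_j-\hat g_j\|\le2k/b$. Treat each block as one round of Section~\ref{sec:protocol}, with $f_j=\langle\hat g_j,\cdot\rangle$ and $y_j=\langle\bar g_j,x_j\rangle$. Gradient descent with $\alpha=D/\sqrt N$ is then a base learner with coefficient $B=\sqrt N+2kN/b$. By convexity,
\[
R_T(u)\le b\sum_j\langle\bar g_j,x_j-u\rangle\le b\sum_j\big(y_j-f_j(u)\big)+2kN\|u\| .
\]
We have $2kN\le4\rho$ and $bB\le\sqrt{2bT}+4\rho\le6\rho$. A single run of the base learner gives $\Varb\le10D\rho$. Lemma~\ref{lem:restart}, with $\epsilon/b$ in place of $\epsilon$, gives \eqref{eq:admit}.\qed

\section{Regret Analysis with Full Feedback}

We use two classical facts. First, marginals of log-concave functions are log-concave \citep{prekopa}. Second, suppose $p$ is a probability density of the form $\gamma e^{-V}$, where $\gamma=N(0,I/m)$ and $V:\R^d\to\R$ is convex. Then every distribution $q$ satisfies the transport inequality \citep{ov00,bl00}
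\begin{equation}\label{eq:transport}
W(q,p)\le\sqrt{2\KL(q\|p)/m}.
\end{equation}

In Algorithm~\ref{alg:full} we have $p_t\propto\gamma e^{-\beta(f_1+\dots+f_t)}$. So every $p_t$, and hence every anchor, has the required form. So does $q_t$, because $\min\{\ln\kappa,\theta-\eta H\}$ is concave. The number $\theta$ exists because $\E_a\min\{\kappa,e^{\theta-\eta H}\}$ increases continuously from $0$ to $\kappa>1$. These densities have Gaussian tails and the losses are Lipschitz, so all expectations of losses below are finite.

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
We have $\tau=\E_a(\phi-1)_+=\E_a(1-\phi)_+$. Markov's inequality gives
\begin{equation}\label{eq:markov}
a(\phi\ge1/2)\ge1-2\tau,\qquad a(\phi\ge2)\le\tau .
\end{equation}
The function $P(s)=a(\ln\phi\ge s)$ is a marginal of the log-concave function $(x,s)\mapsto a(x)\mathbf 1\{\ln\phi(x)\ge s\}$, so it is log-concave. By \eqref{eq:markov}, $P(\ln2)/P(-\ln2)\le\tau/(1-2\tau)\le4^{-3}$. Log-concavity then gives
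\[
a(\phi\ge z)\le\tau(2/z)^3\qquad\text{for }z\ge2 .
\]
It follows that
\[
\E_a(\phi-1)_+^2=\E_a\min\{(\phi-1)_+,1\}^2+\int_2^\infty2(z-1)\,a(\phi\ge z)\,dz
\le\tau+16\tau\int_2^\infty\frac{z-1}{z^3}\,dz=7\tau .
\]
Also $\E_a(1-\phi)_+^2\le\tau$. Therefore $\KL(\phi a\|a)\le\E_a(\phi-1)^2\le8\tau$.

Let $S=\{\phi\ge1+\tau/2\}$. By the Cauchy--Schwarz inequality, $\tau\le\tau/2+\sqrt{7\tau\,a(S)}$. Hence $a(S)\ge\tau/28$.
\end{proof}

The next lemma bounds the loss of the fast weights.

\begin{lemma}\label{lem:fast}
Let $I$ be an epoch, completed or not, with anchor $a$, and let $H=\sum_{t\in I}f_t$. For every set $S$ with $a(S)\ge1/\kappa$,
\[
\sum_{t\in I}\E_{q_t}f_t\le\E_a[H\mid S]+\frac{\ln\kappa}{\eta}+\frac{\eta|I|}{2m}.
\]
\end{lemma}

\begin{proof}
Number the rounds of $I$ as $1,\dots,n$, and let $H_t=\sum_{s<t}f_s$. Let $\mathcal Q$ be the set of probability densities $q\le\kappa a$, and put
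\[
\Phi_t(q)=\E_qH_t+\KL(q\|a)/\eta .
\]
We can write $\ln(q_t/a)=\theta-\eta H_t-\nu$, where $\nu=(\theta-\eta H_t-\ln\kappa)_+$. Wherever $\nu>0$ we have $q_t=\kappa a$. So $\E_q\nu\le\E_{q_t}\nu$ for all $q\in\mathcal Q$, and
\[
\eta\Phi_t(q)=\KL(q\|q_t)+\theta-\E_q\nu\ge\KL(q\|q_t)+\eta\Phi_t(q_t).
\]
In particular, $q_t$ minimizes $\Phi_t$ over $\mathcal Q$. Write $K=\KL(q\|q_t)$. Since $f_t$ is $1$-Lipschitz, \eqref{eq:transport} gives
\[
\Phi_{t+1}(q)=\Phi_t(q)+\E_qf_t\ge\Phi_t(q_t)+\E_{q_t}f_t+\frac K\eta-\sqrt{\frac{2K}m}\ge\min_{\mathcal Q}\Phi_t+\E_{q_t}f_t-\frac\eta{2m}.
\]
Minimize over $q$, sum over $t$, and use $\min_{\mathcal Q}\Phi_1=0$. This gives $\sum_t\E_{q_t}f_t\le\min_{\mathcal Q}\Phi_{n+1}+\eta n/(2m)$. Finally, evaluate $\Phi_{n+1}$ at $q=a(\cdot\mid S)$, which lies in $\mathcal Q$ and has $\KL(q\|a)\le\ln\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fullub}]
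Run Algorithm~\ref{alg:full} for at most $T$ rounds. Let $I_1,\dots,I_{J-1}$ be the completed epochs and $I_J$ the last one, which may be empty. Their anchors are $a_1=\gamma,a_2,\dots,a_J$. For epoch $j$, define
\[
H^j=\sum_{t\in I_j}f_t,\qquad U_j=-\frac1\beta\ln\E_{a_j}e^{-\beta H^j},\qquad\phi_j=e^{-\beta(H^j-U_j)},\qquad\tau_j=\TV(\phi_ja_j,a_j).
\]
Each $\phi_j$ is log-concave with $\E_{a_j}\phi_j=1$, and $a_{j+1}=\phi_ja_j$ for $j<J$.

\emph{Step 1: the slow weights take small steps.}
By \eqref{eq:transport},
\[
\KL(p_t\|p_{t-1})+\KL(p_{t-1}\|p_t)=\beta\big(\E_{p_{t-1}}f_t-\E_{p_t}f_t\big)\le\beta\sqrt{2\KL(p_t\|p_{t-1})/m}.
\]
Hence $\KL(p_t\|p_{t-1})\le2\beta^2/m$. Pinsker's inequality gives $\TV(p_t,p_{t-1})\le\beta/\sqrt m\le1/200$. So every completed epoch satisfies
\[
1/100\le\tau_j\le1/100+1/200<1/66 .
\]

\emph{Step 2: each completed epoch earns a gain.}
For $j<J$, let $S=\{\phi_j\ge1+\tau_j/2\}$. Lemma~\ref{lem:reverse} gives $a_j(S)\ge1/2800=1/\kappa$. On $S$ we have $\ln\phi_j\ge\ln(1+1/200)\ge1/201$, and so $H^j\le U_j-1/(201\beta)$. Also $\ln\kappa\le8$, so $(\ln\kappa)/\eta\le1/(500\beta)$. Since $1/201-1/500\ge1/400$, Lemma~\ref{lem:fast} gives
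\[
\sum_{t\in I_j}\E_{q_t}f_t\le U_j-\frac1{400\beta}+\frac{\eta|I_j|}{2m}.
\]
In the last epoch $\tau_J<1/100$. As in \eqref{eq:markov}, the set $S=\{\phi_J\ge1/2\}$ has $a_J(S)\ge1/2$. Lemma~\ref{lem:fast} gives the same bound with $+1/\beta$ in place of $-1/(400\beta)$. Summing over the epochs,
\begin{equation}\label{eq:gain}
\sum_t\E_{q_t}f_t\le\sum_{j=1}^JU_j-\frac{J-1}{400\beta}+\frac1\beta+\frac{\eta T}{2m}.
\end{equation}

\emph{Step 3: the gains cover the corruption.}
For $j<J$, Lemma~\ref{lem:reverse} gives $\KL(a_{j+1}\|a_j)\le8/66<1/8$. By \eqref{eq:transport}, $W(a_j,a_{j+1})\le1/(2\sqrt m)$. The distance from the point mass at $0$ to $\gamma$ is at most $\sqrt{d/m}\le D$. By Lemma~\ref{lem:charge}(b) and the choice of $\beta$,
\begin{equation}\label{eq:cost}
\kappa\sum_{j=1}^J\sum_{t\in I_j}\E_{a_j}|c_t|\le2\kappa kD+(J-1)\frac{\kappa k}{\sqrt m}\le2\kappa kD+\frac{J-1}{400\beta}.
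\end{equation}

\emph{Step 4: the slow potential.}
Let $F=\sum_tf_t$ and $\|v\|\le D$. The normalizing constants telescope, so $\sum_jU_j=-\beta^{-1}\ln\E_\gamma e^{-\beta F}$. Let $\pi=N(v,I/(mT^2))$. Since $F$ is $T$-Lipschitz,
\[
\E_\pi F\le F(v)+\sqrt{d/m}\le F(v)+D .
\]
The formula for relative entropy between Gaussians gives
\[
\KL(\pi\|\gamma)\le\tfrac12m\|v\|^2+d\ln T\le\tfrac32mD^2 .
\]
By the Gibbs variational principle,
\begin{equation}\label{eq:potential}
\sum_jU_j\le\E_\pi F+\frac{\KL(\pi\|\gamma)}\beta\le F(v)+D+\frac{3mD^2}{2\beta}.
\end{equation}

Now sum \eqref{eq:jensen} over the rounds and insert \eqref{eq:gain}, \eqref{eq:cost} and \eqref{eq:potential}. The terms involving $J$ cancel. Using $mD^2\ge1$,
\[
\sum_ty_t-F(v)\le D+2\kappa kD+\frac{5mD^2}{2\beta}+\frac{2000\beta T}{m}.
\]
Here $mD^2/\beta=400\kappa kD\sqrt{d\ln(eT)}+D\sqrt T$ and $\beta T/m\le D\sqrt T$. This proves \eqref{eq:base} with the stated coefficient. The rate follows from Section~\ref{sec:protocol}, using the \textsc{convex} learner of Theorem~\ref{thm:gradub} when $\sqrt{kT}$ is the smaller term.
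\end{proof}

\section{Lower Bounds}

Throughout this appendix, the field attached to a convex function is its subgradient of least norm. Two functions that agree on an open set therefore have the same field there.

\subsection{Gradient Feedback}

We begin with the martingale.

\begin{lemma}\label{lem:walk}
Let $d\ge2$ and $1\le N\le T$, and let $L$ be as in Theorem~\ref{thm:gradlb}. There are a spacing $r\le D/6$ with $r=\Omega(D/\sqrt{NL})$, and a martingale $z_1,\dots,z_N$ in $r\mathbb Z^d$ with $\|z_j\|\le D/2$, whose $N$ values are distinct with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $S_0=0,S_1,\dots$ be simple random walk on $\mathbb Z^{\min\{d,3\}}\subseteq\mathbb Z^d$, and let $h_n=\sum_{j=0}^n\Pr(S_j=0)$. The return probability is $O(1/j)$ in dimension two and $O(j^{-3/2})$ in dimension three. So $h_n=O(\ln(en))$ and $h_n=O(1)$, respectively. We can therefore choose $n=O(NL)$ with $n\ge8Nh_n$.

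Let $Q$ be the number of pairs $(i,j)\in\{0,\dots,n\}^2$ with $S_i=S_j$. Then $\E Q\le2(n+1)h_n$. By the Cauchy--Schwarz inequality, the walk visits at least $(n+1)^2/Q$ sites by time $n$. By Markov's inequality, this number is at least $(n+1)/(8h_n)\ge N$ with probability at least $3/4$. Doob's inequality for $\|S_j\|^2$ shows that $\max_{j\le n}\|S_j\|<2\sqrt n$ with probability at least $3/4$.

Let $\sigma$ be the smaller of $n$ and the first time that $\|S_j\|\ge2\sqrt n$. Let $\sigma_j$ be the time at which the walk first visits its $j$-th distinct site. Set $r=D/(6\sqrt n)$ and $z_j=rS_{\min\{\sigma_j,\sigma\}}$. This is a martingale by optional stopping, and $\|z_j\|\le r(2\sqrt n+1)\le D/2$. Its values are distinct when both events above occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradlb}]
We construct instances with $G=3$, which suffices by scaling. Fix integers $N,b\ge1$ with $Nb\le T$. The adversary draws $z_1,\dots,z_N$ from Lemma~\ref{lem:walk} and an independent uniform sign $\xi$. It sets
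\[
u=z_N+\xi\,(D/2,0,\dots,0).
\]
Then $\|u\|\le D$ and $\E[u\mid z_1,\dots,z_j]=z_j$. There are $N$ phases of $b$ rounds each. Any remaining rounds have zero losses and zero reports. If the learner is randomized, we condition on its random seed, which the adversary does not use.

\emph{The feedback.}
In round $t$ of phase $j$, the learner will receive the unit vector $v_t$ along $w_t-z_j$, with $v_t=0$ if $w_t=z_j$. Thus $w_t$ and $v_t$ are functions of $z_1,\dots,z_j$, and
\begin{equation}\label{eq:track}
\E\langle v_t,w_t-u\rangle=\E\|w_t-z_j\| .
\end{equation}
Call phase $j$ \emph{fresh} if $z_j\notin\{z_1,\dots,z_{j-1}\}$. The expected number of fresh phases is at least $N/2$. In each fresh phase, \emph{mark} the first $k$ rounds in which $\|w_t-z_j\|<r/4$, or all such rounds if there are fewer. The marks do not depend on $\xi$.

\emph{The losses.}
Write $h_t(x)=\langle v_t,x-w_t\rangle$. In an unmarked round, the loss is $h_t$ and it is reported correctly. In a marked round, let $e_t$ be a unit vector with $\langle e_t,w_t-u\rangle=\|w_t-u\|$.

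In the \textsc{arbitrary} model, a marked round has
\[
\ell_t(x)=h_t(x)+\langle e_t,x-w_t\rangle,\qquad
\tilde g_t(x)=\begin{cases}v_t,&\|x-w_t\|\le r/4,\\ v_t+e_t,&\text{otherwise.}\end{cases}
\]
All true losses are then linear up to additive constants, which do not affect the regret.

In the \textsc{convex} model, a marked round has
\begin{align*}
\tilde\ell_t(x)&=h_t(x)+\big(\|x-w_t\|+\langle e_t,x-w_t\rangle-r/8\big)_+,\\
\ell_t(x)&=h_t(x)+\big(\max\{\|x-w_t\|,r/4\}+\langle e_t,x-w_t\rangle-r/8\big)_+ .
\end{align*}
Both functions are convex and $3$-Lipschitz, and they agree when $\|x-w_t\|\ge r/4$. Moreover $\tilde\ell_t=h_t$ within distance $r/16$ of $w_t$. So the learner receives $v_t$, and the germ of $\tilde\ell_t$ at $w_t$ reveals nothing further.

\emph{The budget.}
In both models, a marked round of phase $j$ corrupts only points within distance $r/4$ of $w_t$. These lie in the open ball of radius $r/2$ about $z_j$. Different fresh phases have different centers in $r\mathbb Z^d$, so their balls are disjoint. Each point is therefore corrupted in at most $k$ rounds.

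\emph{The regret.}
Write $\ell_t(w_t)-\ell_t(u)=\langle v_t,w_t-u\rangle+X_t$. In unmarked rounds $X_t=0$. In marked rounds, direct substitution gives
\[
X_t=\|w_t-u\|\quad(\textsc{arbitrary}),\qquad X_t=\min\{r/8,\|w_t-u\|\}\quad(\textsc{convex}).
\]
Let $\bar X_t$ be the average of $X_t$ over $\xi$. The two possible values of $u$ are at distance $D$ from each other. So in a marked round, $\bar X_t\ge D/2$ in the \textsc{arbitrary} model and $\bar X_t\ge r/16$ in the \textsc{convex} model. By \eqref{eq:track},
\begin{equation}\label{eq:lbsum}
\E R_T(u)=\E\sum_{j=1}^N\ \sum_{t\in\text{phase }j}\big(\|w_t-z_j\|+\bar X_t\big),
\end{equation}
and every term on the right is nonnegative.

In the \textsc{convex} model, take $b=k$ and $N=\lfloor T/k\rfloor$. Every round of a fresh phase is either marked or has $\|w_t-z_j\|\ge r/4$. Hence
\[
\E R_T(u)\ge\frac N2\cdot\frac{kr}{16}=\Omega\big(D\sqrt{kT/L}\big).
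\]

In the \textsc{arbitrary} model, take $N=\lceil(T/k)^{2/3}\rceil$ and $b=\lfloor T/N\rfloor\ge T/(2N)$. A fresh phase with $k$ marked rounds contributes at least $kD/2$ to \eqref{eq:lbsum}. In a fresh phase with fewer marked rounds, every round contributes at least $r/4$. Hence
\[
\E R_T(u)\ge\frac N2\min\Big\{\frac{kD}2,\frac{br}4\Big\}=\Omega\Big(D\min\Big\{kN,\frac T{\sqrt{NL}}\Big\}\Big)=\Omega\Big(\frac{Dk^{1/3}T^{2/3}}{\sqrt L}\Big).
\]
For a deterministic learner, some outcome of $(z_1,\dots,z_N,\xi)$ gives a fixed instance whose regret is at least the expectation.
\end{proof}

\subsection{Full Feedback}

\begin{proof}[Proof of Theorem~\ref{thm:fulllb}]
First take the uncorrupted losses $\ell_t(x)=\xi_tx_1$, with independent uniform signs $\xi_t$. The expected regret against the best $\|u\|\le D$ is $D\,\E|\sum_t\xi_t|=\Omega(D\sqrt T)$. It remains to prove the corruption term, since the larger of two lower bounds is at least half their sum.

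Let $n=\min\{d,\lfloor T/k\rfloor\}$ and $s=D/\sqrt n$. Draw $u_1,\dots,u_n$ independently and uniformly from $\{-s,s\}$, and set the other coordinates of $u$ to zero. Then $\|u\|=D$. For $i=1,\dots,n$, phase $i$ consists of $k$ rounds with
\[
\tilde\ell_t(x)=\frac19\max\Big\{\frac s2,\ \ 2|x_i|-2s,\ \ 9\max_{j<i}|x_j-u_j|\Big\},\qquad
\ell_t(x)=\max\Big\{\tilde\ell_t(x),\ \frac{|x_i-u_i|}9\Big\},
\]
where an empty maximum is zero. Any remaining rounds have zero losses. All these functions are convex and $1$-Lipschitz on $\R^d$, and they do not depend on the learner.

\emph{The budget.}
In phase $i$, the two losses agree outside the closed set
\[
A_i=\{x:|x_i-u_i|\ge9\tilde\ell_t(x)\}.
\]
Let $x\in A_i$. We use the three entries of the maximum in turn. The first gives $|x_i-u_i|\ge s/2$. The second gives $|x_i|+s\ge2|x_i|-2s$, so $|x_i|\le3s$ and $|x_i-u_i|\le4s$. The third then gives $|x_j-u_j|\le4s/9<s/2$ for every $j<i$. Since every point of $A_j$ has $|x_j-u_j|\ge s/2$, it follows that $x\notin A_j$. So the sets $A_1,\dots,A_n$ are disjoint, and each point is corrupted in at most $k$ rounds.

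\emph{The regret.}
All feedback through the end of phase $i$ depends only on $u_1,\dots,u_{i-1}$. So in that phase $w_t$ is independent of $u_i$, and
\[
\E\ell_t(w_t)\ge\E|w_{t,i}-u_i|/9\ge s/9,\qquad\text{while}\qquad\ell_t(u)=s/18 .
\]
Summing over the $nk$ rounds and using $n\ge\min\{d,T/(2k)\}$,
\[
\E R_T(u)\ge\frac{nks}{18}=\frac{kD\sqrt n}{18}\ge\frac D{26}\min\{k\sqrt d,\sqrt{kT}\}.\qedhere
\]
\end{proof}

\end{document}
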